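\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{natbib}
\usepackage{tikz}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\opt}{\mathrm{opt}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Pay in bits or in examples:\\ the sample complexity of proper computable PAC learning.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delle Rose, Kozachinskiy, Rojas and Steifer (COLT 2023) found a hypothesis class that has proper computable PAC learners, but none whose sample complexity has a computable bound. We determine how many examples such learners need. Let $\ell(n)$ be the length of the shortest program that minimizes the empirical risk over the class to within $1/n$, and let $\BB$ be the Busy Beaver function. First, we prove an exchange law for all effectively enumerable classes of finite VC dimension: the best proper learner with an $a$-bit program needs about $\BB(\ell(n)-a)$ examples to reach accuracy $1/n$. Second, we describe the sample complexities attainable by one computable learner for all accuracies. In particular, such a learner exists if and only if $\ell$ has an upper bound computable from the halting problem. Third, we determine which functions $\ell$ occur. The estimates are exact up to logarithmically many bits and a shift of $n$ by one. They yield a decidable class that is properly learnable at each accuracy but by no single computable learner, a class with no optimal learner, and the $\Sigma^0_4$-completeness of proper computable learnability.
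\end{abstract}

\section{Introduction}

Classical learning theory tells us both which classes can be learned and at what cost. A class of finite VC dimension is learned to accuracy $1/n$ from polynomially many examples, and no other class can be learned at all \citep{vc71,behw89}.

For computable PAC (CPAC) learning, introduced by \citet{agarwal20}, the cost is understood only in part. \citet{dkrs23} proved that polynomially many examples still suffice for every CPAC learnable class, provided the learner may output hypotheses from outside the class. For \emph{proper} learners, which must stay inside the class, \citet{sterkenburg22} showed that any computable bound on the sample complexity can be replaced by a polynomial one. However, \citet{dkrs23} also constructed a class whose proper computable learners exist and all exceed every computable bound. Later work has studied which natural classes are computably learnable \citep{aht24} and which parts of the classical theory survive for recursively enumerable classes \citep{kk25}. To our knowledge, it has not been asked how large these uncomputable sample complexities are, or which property of the class they measure.

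\paragraph{\textbf{Main results.}}
They measure the length of a program. Let $\ell(n)$ be the least length of a program that finds, on every sample, a hypothesis of the class whose empirical error is within $1/n$ of the minimum. Let $\beta(m)$ be the least length of a program that prints a number $\ge m$; this is the inverse of the Busy Beaver function. Our first result says that a sample of size $m$ is worth $\beta(m)$ bits of program. Up to logarithmic terms and a shift of $n$ by one, some proper learner with an $a$-bit program reaches accuracy $1/n$ from $m$ examples if and only if
\[
a+\beta(m)\ \ge\ \ell(n).
\]
This holds for every effectively enumerable class of finite VC dimension.

Our second result concerns a single learner for all accuracies. Its sample complexity $m(n)$ must satisfy this inequality with a constant $a$, and it must be lower semicomputable. We show that, to the same precision, there is no other constraint. It follows that the class is properly CPAC learnable exactly when $\ell$ is bounded by a function computable from the halting problem.

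Our third result identifies the possible functions $\ell$ and realizes them all by decidable classes of VC dimension 1. For example, some such class has optimal sample complexity $\BB(n\pm O(1))$. Another can be properly learned at each accuracy, but not by one computable learner, so the landscape of \citet{dkrs23} has a further layer. We also obtain a speed-up theorem for sample complexity, and we prove that proper CPAC learnability is $\Sigma^0_4$-complete.

\paragraph{\textbf{Organization of the paper.}}
Section \ref{sec:prel} fixes the terminology. Section \ref{sec:results} reviews earlier work and states our results. The remaining sections contain the proofs.

\section{Preliminaries}
\label{sec:prel}

\subsection{Notation}
Logarithms are binary, and finite objects are coded by natural numbers. We write $\emptyset'$ for the halting problem and $\Sigma^0_k,\Pi^0_k$ for the levels of the arithmetical hierarchy; see \citet{soare87}. A function $\N\to\N$ is $\emptyset'$-computable if and only if it is the pointwise limit of a computable sequence of functions. It is \emph{lower semicomputable} if the sequence can be chosen pointwise nondecreasing. Every $\emptyset'$-computable function is bounded by a lower semicomputable one, namely the maximum of its approximations. A \emph{computable order} is a computable, nondecreasing and unbounded function $\N\to\N$.

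Constants hidden in $O(\cdot)$ may depend on the class and on any learner or function that has been fixed. They never depend on the accuracy or on other numerical parameters.

\subsection{Programs and Busy Beavers}
A \emph{program} is a binary string. We fix a partial computable function $U(p,x)$ that is optimal in the usual sense: for every partial computable $V$ there is a string $\tau$ with $U(\tau p,x)=V(p,x)$ for all $p,x$. The program $p$ \emph{computes} the function $U(p,\cdot)$ and \emph{prints} the number $U(p,0)$, if it is defined. Optimality has the following consequence, which we use throughout.
\begin{itemize}
\item[$(*)$] If a fixed algorithm produces a number, or computes a function, from a string $u$ and numbers $n_1,\dots,n_r$, then this number or function has a program of length $|u|+O(\log(2+n_1+\dots+n_r))$. The algorithm may use the length of $u$ at no extra cost.
\end{itemize}
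Let $\BB(b)$ be the largest number printed by a program of length at most $b$, or $0$ if there is none (see \citealp{suv17}, Chapter 1). Put
\[
\beta(m)=\min\{b\in\N:\BB(b)\ge m\},\qquad \beta(\infty)=\infty .
\]
Thus $\beta(m)\le b$ means $m\le\BB(b)$. Both functions are nondecreasing, $\BB$ is lower semicomputable, and $\beta(m)\le\log m+O(1)$ for $m\ge1$. Adding 1 to the output of a program costs $O(1)$ bits, so $b-O(1)\le\beta(\BB(b))\le b$.

\subsection{Classical PAC learning}
A \emph{class} is a nonempty set $\cH\subseteq\{0,1\}^\N$, and its members are \emph{hypotheses}. A labeling of a finite set of points is \emph{realizable} if some hypothesis agrees with it. The \emph{VC dimension} of $\cH$ is the supremum of the sizes of the sets all of whose labelings are realizable.

A \emph{sample} $S$ is a nonempty finite sequence of pairs $(x,y)\in\N\times\{0,1\}$. We write $L_S(h)$ for the fraction of its pairs with $h(x)\neq y$, and $\opt(S)=\min_{h\in\cH}L_S(h)$. For a distribution $D$ on $\N\times\{0,1\}$, we write $L_D(h)$ for the probability that $h(x)\ne y$. A \emph{learner} $A$ maps samples to functions $\N\to\{0,1\}$. It is \emph{proper} if all its values lie in $\cH$. A proper learner with $L_S(A(S))=\opt(S)$ for all $S$ is an \emph{empirical risk minimizer} (ERM).

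\begin{definition}
For $n\ge2$, the \textbf{sample complexity} $m_A(n)$ is the least $m_0\ge1$ such that
\begin{equation}\label{eq:pac}
\Pr_{S\sim D^m}\Big[L_D(A(S))\le\inf_{h\in\cH}L_D(h)+1/n\Big]\ge1-1/n
\end{equation}
for all $m\ge m_0$ and all $D$. It is $\infty$ if there is no such $m_0$. We call $A$ a \textbf{PAC learner} for $\cH$ if $m_A(n)$ is finite for all $n$.
\end{definition}

We need one statistical fact, the uniform convergence theorem.

\begin{theorem}[see \citealp{ssbd14}, Theorem 6.8]\label{thm:uc}
There is an absolute constant $C_0$ with the following property. If $\cH$ has VC dimension $d$, if $0<\eta,\delta\le1/2$, and if $m\ge C_0(d+\log(1/\delta))/\eta^2$, then for every $D$, with probability at least $1-\delta$ over $S\sim D^m$, all $h\in\cH$ satisfy $|L_S(h)-L_D(h)|\le\eta$.
\end{theorem}

\section{Proper computable learning: previous results and our contribution}
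\label{sec:results}

A \emph{program for a learner} $A$ is one that halts on every sample $S$ and outputs a program computing $A(S)$. A learner is \emph{computable} if it has a program.

\begin{definition}[\citealp{agarwal20,sterkenburg22}]
A class is \textbf{CPAC learnable} if it has a computable PAC learner, and \textbf{properly CPAC learnable} if this learner can be chosen proper. It is \textbf{properly SCPAC learnable} if, in addition, the sample complexity of the learner is bounded by a computable function.
\end{definition}

A \emph{$k$-witness} assigns to every set of $k+1$ points one labeling that is not realizable. A class of finitely supported hypotheses is \emph{decidable} if an algorithm can tell whether a given finite set is the support of a hypothesis. The results we start from are the following.

\begin{theorem}\label{thm:known}
\leavevmode
\begin{itemize}
\item[(a)] \citep[Theorem 2]{sterkenburg22} A class is properly SCPAC learnable if and only if it has finite VC dimension and a computable ERM.
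\item[(b)] \citep[Theorem 3]{dkrs23} A class is CPAC learnable if and only if it has a computable $k$-witness for some $k$.
\item[(c)] \citep[Proposition 2]{dkrs23} A class is properly CPAC learnable if and only if it has finite VC dimension and a computable \emph{asymptotic ERM}. This is a proper learner with $L_S(A(S))\le\opt(S)+\varepsilon_{|S|}$ for all $S$, where $\varepsilon_m\to0$.
\item[(d)] \citep[Theorem 4]{dkrs23} Some decidable class is properly CPAC learnable and not properly SCPAC learnable.
\end{itemize}
\end{theorem}

Part (c) turns the sample complexity into the rate at which $\varepsilon_m$ tends to $0$, but it does not say what this rate is. By Theorem \ref{thm:uc}, polynomially many examples already carry all the relevant information about the distribution, so the learners in (d) must use their examples for something else. We therefore ask:
\begin{center}
\emph{what determines the number of examples that a proper computable learner needs?}
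\end{center}

We answer this for the following classes.

\begin{definition}
A class $\cH$ is \textbf{enumerable} if there are $h_0,h_1,\ldots\in\cH$ such that $(i,x)\mapsto h_i(x)$ is computable and every realizable labeling of a finite set is realized by some $h_i$.
\end{definition}

Decidable classes are enumerable, and so are the recursively enumerable classes of \citet{agarwal20}. Moreover, every properly CPAC learnable class is enumerated by the outputs of its learner (compare \citealp{kk25}). To see this, take the uniform distribution on a realizable labeling of $k$ points. By \eqref{eq:pac} with $n>k$, some output has error below $1/k$, and hence zero.

\subsection{Statements of our results.}

\begin{definition}
A \textbf{$1/n$-ERM} for $\cH$ is a proper learner $A$ with $L_S(A(S))\le\opt(S)+1/n$ for every sample $S$. We write $\ell(n)$ for the length of the shortest program for a $1/n$-ERM, and set $\ell(n)=\infty$ if there is none.
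\end{definition}

The function $\ell$ is nondecreasing, and a different choice of $U$ changes it by $O(1)$. We begin with a fixed accuracy.

\begin{theorem}[Exchange law]\label{thm:exchange}
Let $\cH$ be an enumerable class of finite VC dimension. There is a constant $c$ such that the following holds for every $n\ge2$.
\begin{itemize}
\item[(a)] If a proper learner $A$ has a program of length $a$, then
\[a+\beta(m_A(n))\ \ge\ \ell(n)-c\log(a+2).\]
\item[(b)] Suppose that $b=\ell(n+1)$ is finite, and let $0\le a\le b$. Then some proper learner $A$ has a program of length at most $a+c\log(n+b)$ and satisfies
\[a+\beta(m_A(n))\ \le\ \ell(n+1)+c\log(n+b).\]
\end{itemize}
\end{theorem}
\begin{proof}Section \ref{sec:exchange}.\end{proof}

So the $\ell(n)$ bits can be divided in any proportion between the program and the sample size. The step from $n$ to $n+1$ leaves room for the sampling error. The learner in (b) is designed for one value of $n$. A PAC learner has to serve all $n$ with one program, and this adds one constraint.

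\begin{theorem}\label{thm:single}
Let $\cH$ be an enumerable class of finite VC dimension.
\begin{itemize}
\item[(a)] If $A$ is a proper computable PAC learner, then $m_A$ is lower semicomputable and $\beta(m_A(n))\ge\ell(n)-O(1)$.
\item[(b)] Conversely, let $M\colon\N\to\N$ be lower semicomputable with $\beta(M(n))\ge\ell(n+1)-O(\log n)$. Then some proper computable learner $A$ has $\beta(m_A(n))\le\beta(M(n))+O(\log n)$.
\item[(c)] If $g$ is a computable order with $\ell(n+1)\le g(n)+O(1)$, then some proper computable learner $A$ has $m_A(n)\le\BB(g(n)+O(1))$.
\end{itemize}
\end{theorem}
\begin{proof}Section \ref{sec:single}.\end{proof}

The growth of $\ell$ also decides which kind of proper learning is possible. Say that $\cH$ is \emph{properly learnable at each accuracy} if for every $n$ some proper computable learner $A$ has $m_A(n)<\infty$. The same information can be expressed through witnesses. A \emph{complete $k$-witness} lists, for every set of at most $k+1$ points, \emph{all} its labelings that are not realizable. Let $w(k)\in\N\cup\{\infty\}$ be the length of the shortest program for a complete $k$-witness.

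\begin{theorem}\label{thm:landscape}
An enumerable class of finite VC dimension is
\begin{itemize}
\item[(a)] properly SCPAC learnable if and only if $\ell$ is bounded by a constant;
\item[(b)] properly CPAC learnable if and only if $\ell$ is bounded by a $\emptyset'$-computable function;
\item[(c)] properly learnable at each accuracy if and only if $\ell$ is finite everywhere. In this case the class is CPAC learnable.
\end{itemize}
All three statements remain true with $w$ in place of $\ell$.
\end{theorem}
\begin{proof}Section \ref{sec:landscape}.\end{proof}

In (b), no way of finding the programs is assumed. It is enough that they exist and are not too long.

It remains to say what $\ell$ can be. Call $G\colon\N\to\N\cup\{\infty\}$ \emph{admissible} if it is nondecreasing and the set $\{(n,b):G(n)>b\}$ is $\Sigma^0_2$.

\begin{theorem}\label{thm:realize}
\leavevmode
\begin{itemize}
\item[(a)] For every enumerable class there is an admissible $G$ with $G(n)\le\ell(n)\le G(n)+O(1)$.
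\item[(b)] For every admissible $G$ there is a decidable class of VC dimension 1, with all supports of size 2, such that $G(n)\le\ell(n)\le G(n)+O(\log n)$ for $n\ge3$. Its decision procedure can be computed from a $\Sigma^0_2$ index for $G$.
\item[(c)] If $G$ is a computable order, then $O(\log n)$ in (b) can be replaced by $O(1)$.
\end{itemize}
\end{theorem}
\begin{proof}Section \ref{sec:realize}.\end{proof}

We draw three consequences, proved in Section \ref{sec:cor}. The first gives classes of prescribed sample complexity. By Theorem \ref{thm:single}(a), no proper computable PAC learner outgrows all $\emptyset'$-computable functions, so the second part is the best possible.

\begin{corollary}\label{cor:rates}
For every computable order $g$ there is a decidable class of VC dimension 1 for which every proper computable PAC learner has $m_A(n)\ge\BB(g(n)-O(1))$, and some such learner has $m_A(n)\le\BB(g(n+1)+O(1))$. For every $\emptyset'$-computable $f$ there is a decidable, properly CPAC learnable class for which every such learner has $m_A(n)\ge f(n)$ for all large $n$.
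\end{corollary}

The second consequence completes Figure \ref{fig}.

\begin{corollary}\label{cor:sigma}
Some decidable class of VC dimension 1 is properly learnable at each accuracy and is not properly CPAC learnable. The set of decision procedures of properly CPAC learnable decidable classes is $\Sigma^0_4$-complete.
\end{corollary}

For decidable classes, the conditions in Theorem \ref{thm:known}(a) and (b) are $\Sigma^0_3$. Apart from finiteness of the VC dimension, each asks for one program that always halts and never gives a refutable answer. Corollary \ref{cor:sigma} shows that proper CPAC learnability has no characterization of this form.

\begin{figure}[h]
\centering
\begin{tikzpicture}
\draw[rounded corners, fill=black!3] (-6.6,-1.0) rectangle (6.6,4.0);
\draw[rounded corners, fill=black!8] (-6.1,-0.75) rectangle (6.1,3.2);
\draw[rounded corners, fill=black!14] (-5.6,-0.5) rectangle (5.6,2.4);
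\draw[rounded corners, fill=black!21] (-5.1,-0.25) rectangle (5.1,1.6);
\draw[rounded corners, fill=black!29] (-4.0,0) rectangle (4.0,0.8);
\node at (0,0.4) {properly SCPAC: $\ell$ is bounded};
\node at (0,1.2) {properly CPAC: $\ell$ has a $\emptyset'$-computable bound};
\node at (0,2.0) {properly learnable at each accuracy: $\ell$ is finite};
\node at (0,2.8) {CPAC};
\node at (0,3.6) {PAC};
\end{tikzpicture}
\caption{Enumerable classes of finite VC dimension. All inclusions are strict. Taking $G=\infty$ in Theorem \ref{thm:realize}(b) gives a class with $\ell(3)=\infty$ and the constant witness $(1,1,1)$. The outermost separation is due to \citet{sterkenburg22}.}
\label{fig}
\end{figure}

The last consequence shows that a best learner need not exist, even on the Busy Beaver scale. This is why Theorem \ref{thm:single} describes a set of attainable rates and not a single rate.

\begin{corollary}\label{cor:speedup}
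For every $\emptyset'$-computable $f$, for example $f=\BB$, there is a decidable, properly CPAC learnable class with the following property. For every proper computable PAC learner $A$ there is another one, $A'$, with $f(m_{A'}(n))\le m_A(n)$ for all large $n$.
\end{corollary}

\paragraph{Origins of the methods.}
Lemma \ref{lem:toerm} below is the argument of \citet{sterkenburg22} and \citet{dkrs23}, with the sample size held fixed. Running all unrefuted programs below a length bound in parallel is the method of \citet{fw79} in inductive inference. Describing a finite enumerable set by its cardinality goes back to \citet{barzdin68}. The equivalence between the leading bits of such a count and a Busy Beaver waiting time is a standard tool of algorithmic statistics \citep{vs17}. Corollary \ref{cor:speedup} is modeled on the speed-up theorem of \citet{blum67}.

Several results in other settings are related to ours. The three levels of Theorem \ref{thm:landscape} resemble the three kinds of uniformity in parameterized complexity \citep{df99}, and \citet{as08} separated uniform from non-uniform dependence on the accuracy in property testing. \citet{ryabko05} showed that the sample sizes needed by computable learners can grow uncomputably fast with the complexity of the target. \citet{calvert15} and \citet{sterkenburg22} studied the arithmetical complexity of PAC learnability, and \citet{beros14} proved that identification in the limit is $\Sigma^0_4$-complete.

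\section{Proof of Theorem \ref{thm:exchange}}
\label{sec:exchange}

We start with three lemmas, which are also used in later sections. For a proper learner $A$ and a number $M\ge1$, define a proper learner $A_M$ as follows. On input $S$, apply $A$ to each of the finitely many samples of size $M$ whose points occur in $S$, with arbitrary labels. Return an output that minimizes $L_S$.

\begin{lemma}\label{lem:toerm}
If $M\ge m_A(n)$, then $A_M$ is a $1/n$-ERM.
\end{lemma}
\begin{proof}
Let $h\in\cH$ attain $\opt(S)$. Let $D$ choose a uniformly random position of $S$ and label its point by $h$. Then $L_D(h)=0$. Since $1-1/n>0$, some sample $S'$ of size $M$ on the points of $S$ has $L_D(A(S'))\le1/n$. So $A(S')$ differs from $h$ in at most a $1/n$ fraction of the positions of $S$, and $L_S(A(S'))\le\opt(S)+1/n$.
\end{proof}

\begin{remark}
Only distributions labeled by a hypothesis of $\cH$ were used. Hence our lower bounds on the sample complexity hold even in the realizable setting.
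\end{remark}

\begin{lemma}\label{lem:topac}
If $\cH$ has finite VC dimension, there is an integer $C\ge1$ with the following property. Whenever a proper learner satisfies $L_S(A(S))\le\opt(S)+1/(n+1)$ for all $S$ of size at least $T$, we have $m_A(n)\le\max\{T,Cn^5\}$.
\end{lemma}
\begin{proof}
Apply Theorem \ref{thm:uc} with $\eta=1/(2n(n+1))$ and $\delta=1/n$. For a suitable $C$, it applies to all sample sizes $m\ge Cn^5$. If also $m\ge T$, then with probability at least $1-1/n$, every $h\in\cH$ satisfies
\[
L_D(A(S))\le L_S(A(S))+\eta\le L_S(h)+\tfrac1{n+1}+\eta\le L_D(h)+\tfrac1{n+1}+2\eta=L_D(h)+\tfrac1n.\qedhere
\]
\end{proof}

Fix an enumeration $h_0,h_1,\dots$ of $\cH$. The \emph{answer} of an arbitrary program $p$ on a sample $S$ is obtained as follows. Compute $q=U(p,S)$, compute $U(q,x)$ for all points $x$ of $S$, and search for the first $h_i$ that takes these values on these points. The answer is $h_i$ if all these computations halt, and it is undefined otherwise. Thus answers are partial computable and always lie in $\cH$.

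Call $p$ \emph{$n$-faulty} if it has an answer $h_i$ on some sample $S$ with $L_S(h_i)>L_S(h_j)+1/n$ for some $j$. The $n$-faulty programs can be enumerated, uniformly in $n$.

\begin{lemma}\label{lem:faulty}
If $p$ is not $n$-faulty, then each of its answers has error at most $\opt(S)+1/n$ on the corresponding sample $S$. A program for a $1/n$-ERM has an answer on every sample and is not $n$-faulty.
\end{lemma}
\begin{proof}
The first claim holds because $\opt(S)=\min_jL_S(h_j)$. For the second, the output of a proper learner agrees with some $h_i$ on the points of $S$. So the answer exists, and it has the same error on $S$ as that output.
\end{proof}

Let $F(n,b)$ be the set of $n$-faulty programs of length at most $b$. Its size is less than $2^{b+1}$. Let $F_s(n,b)$ be the part enumerated within $s$ steps.

\begin{proof}[Proof of Theorem \ref{thm:exchange}]
(a) We may assume that $m_A(n)$ is finite. Let $p$ be a program of length $a$ for $A$, and let $q$ be a program of length $\beta(m_A(n))$ that prints some $M\ge m_A(n)$. A fixed algorithm computes $A_M$ from the string $pq$ and the number $a$. By Lemma \ref{lem:toerm} and $(*)$, we get $\ell(n)\le a+\beta(m_A(n))+O(\log(a+2))$.

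(b) Write $F=F(n+1,b)$ and $F_s=F_s(n+1,b)$. Divide with remainder:
\[
|F|=Q\cdot2^a+R,\qquad 0\le R<2^a,\qquad 0\le Q<2^{b+1-a}.
\]
The program will contain $R$, and the sample size will take the place of $Q$. On a sample $S$, the learner $A$ does the following.
\begin{enumerate}
\item It finds the least $s\ge|S|$ with $|F_s|\equiv R\pmod{2^a}$.
\item It computes in parallel the answers on $S$ of all programs of length at most $b$ outside $F_s$. It returns the first answer that appears.
\end{enumerate}
Step 1 halts because $F_s=F$ for large $s$. Step 2 halts by Lemma \ref{lem:faulty}, because some program of length $b$ computes a $1/(n+1)$-ERM. So $A$ is a proper computable learner. It is specified by $n$, $b$, and $R$ written with exactly $a$ bits. By $(*)$, it has a program of length $a+O(\log(n+b))$.

Let $T$ be the least $s$ with $|F_s|\ge Q\cdot2^a$. If $|S|\ge T$, then the number $s$ found in Step 1 satisfies $Q\cdot 2^a\le|F_s|\le Q\cdot2^a+R$. The congruence then forces $F_s=F$. Hence no $(n+1)$-faulty program takes part in Step 2, and $L_S(A(S))\le\opt(S)+1/(n+1)$. By Lemma \ref{lem:topac}, $m_A(n)\le\max\{T,Cn^5\}$.

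This maximum can be computed from $n$, $b$, and $Q$ written with exactly $b+1-a$ bits. By $(*)$, we conclude that $\beta(m_A(n))\le b-a+O(\log(n+b))$.
\end{proof}

\section{Proof of Theorem \ref{thm:single}}
\label{sec:single}

Let $T(n,b)$ be the least $s$ with $F_s(n+1,b)=F(n+1,b)$. It can be computed from $n$ and the number $|F(n+1,b)|$ written with exactly $b+1$ bits. Therefore
\begin{equation}\label{eq:settle}
\beta(T(n,b))\le b+O(\log n).
\end{equation}
A single learner cannot store a length bound $b$ for every $n$. The next lemma shows that it is enough to guess these bounds in the limit.

\begin{lemma}\label{lem:guess}
Let $b(n,s)$ be a computable function with values in $\N$. Suppose that for every $n\ge2$ there are numbers $\sigma(n)$ and $b(n)\ge\ell(n+1)$ such that $b(n,s)=b(n)$ for all $s\ge\sigma(n)$. Then some proper computable learner $A$ satisfies
\[
m_A(n)\le\max\{\sigma(n),\,T(n,b(n)),\,Cn^5\}\qquad\text{for all }n\ge2.
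\]
\end{lemma}
\begin{proof}
On a sample $S$ of size $m$, the learner makes one search for each $n=2,\dots,m+1$. It goes through $s=m,m+1,\dots$ until it finds a program of length at most $b(n,s)$ that lies outside $F_s(n+1,b(n,s))$ and whose answer on $S$ appears within $s$ steps. Among the $m$ answers so obtained, it returns one that minimizes $L_S$.

Every search halts, because a shortest program for a $1/(n+1)$-ERM qualifies for all large $s$. Now suppose that $m\ge\max\{\sigma(n),T(n,b(n)),n\}$. Then the search for $n$ takes place, and throughout it $b(n,s)=b(n)$ and $F_s(n+1,b(n))=F(n+1,b(n))$. The program it finds is therefore not $(n+1)$-faulty. Lemmas \ref{lem:faulty} and \ref{lem:topac} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
(a) The inequality is Theorem \ref{thm:exchange}(a) with a constant $a$. Say that $m\ge1$ \emph{fails for $n$} if \eqref{eq:pac} is violated for some $D$. Then $m_A(n)$ is one more than the largest failing $m$, or $1$ if there is none. It suffices to enumerate the failing pairs $(m,n)$.

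For every $D$ we have $\inf_{h\in\cH}L_D(h)=\inf_iL_D(h_i)$, since finite sets carry arbitrarily nearly all the mass of $D$. There are countably many samples. Hence $m$ fails for $n$ if and only if there are a distribution $D$, an index $i$, and a finite set $\mathcal S$ of samples of size $m$ such that
\[
D^m(\mathcal S)>1/n\qquad\text{and}\qquad L_D(A(S))>L_D(h_i)+1/n\ \text{ for all }S\in\mathcal S.
\]
These are finitely many strict inequalities between quantities that are continuous in $D$ for the total variation distance. So $D$ can be chosen with finite support and rational probabilities. For such $D$ the inequalities are decidable, and we can search through all triples $(D,i,\mathcal S)$.

(b) Choose an integer $c\ge0$ such that $b(n)=\beta(M(n))+c\lceil\log n\rceil$ is at least $\ell(n+1)$ for all $n\ge2$. Let $M_s$ be computable nondecreasing approximations to $M$. Let $\BB_s(j)$ be defined like $\BB(j)$, counting only programs that print within $s$ steps. Put
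\[
b(n,s)=\min\{j\le s:\BB_s(j)\ge M_s(n)\}+c\lceil\log n\rceil,
\]
where the minimum is $s$ if the set is empty.

Fix $n$ and let $k=\beta(M(n))$. Let $\sigma(n)$ be the least $s\ge k$ such that
\begin{itemize}
\item every program of length at most $k$ that prints a number does so within $s$ steps, and
\item $M_s(n)>\BB(j)$ for all $0\le j<k$.
\end{itemize}
Such an $s$ exists by the definition of $\beta$. For $s\ge\sigma(n)$ and $j<k$ we have
\[
\BB_s(k)=\BB(k)\ge M(n)\ge M_s(n)>\BB_s(j),
\]
so $b(n,s)=b(n)$.

Write the number of programs of length at most $k$ that print a number as a string of exactly $k+1$ bits. From this string we can find $k$, all these programs, their running times, and the values $\BB(j)$ for $j\le k$. Given also $n$, we can then find $\sigma(n)$. By $(*)$, $\beta(\sigma(n))\le k+O(\log n)$. The same bound holds for $\beta(T(n,b(n)))$ by \eqref{eq:settle}, and $\beta(Cn^5)=O(\log n)$. Now apply Lemma \ref{lem:guess}.

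(c) Apply Lemma \ref{lem:guess} with $\sigma(n)=0$ and $b(n,s)=b(n)=g(n)+c$, for a large enough constant $c$. Given $n$, let $n^*$ be the largest number with $g(n^*)=g(n)$. Sample complexity is nondecreasing in $n$, so
\[
m_A(n)\le m_A(n^*)\le\max\{T(n^*,b(n)),\,C(n^*)^5\}.
\]
Write $|F(n^*+1,b(n))|$ with exactly $b(n)+1$ bits. The length of this string determines $g(n)$, and hence $n^*$. So the string alone suffices to compute the right-hand side, and $(*)$ gives $\beta(m_A(n))\le g(n)+O(1)$.
\end{proof}

\section{Proof of Theorem \ref{thm:landscape}}
\label{sec:landscape}
\begin{proof}
(a) If $\ell$ is bounded, then one program computes a $1/n$-ERM for infinitely many $n$, and hence an ERM. Conversely, a program for an ERM bounds $\ell$. Apply Theorem \ref{thm:known}(a).

(b) If $A$ is a proper computable PAC learner, then by Theorem \ref{thm:single}(a) the function $m_A$ is $\emptyset'$-computable and
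\begin{equation}\label{eq:log}
\ell(n)\le\log m_A(n)+O(1).
\end{equation}
Conversely, a $\emptyset'$-computable bound $b(n)\ge\ell(n+1)$ is the limit of a computable function $b(n,s)$. Lemma \ref{lem:guess} then gives a proper computable PAC learner.

(c) If a proper computable learner has $m_A(n)<\infty$, then $\ell(n)<\infty$ by Lemma \ref{lem:toerm}. Conversely, a computable $1/(n+1)$-ERM has $m_A(n)\le Cn^5$ by Lemma \ref{lem:topac}.

To pass to $w$, we show that
\begin{equation}\label{eq:w}
w(k)\le\ell(k+2)+O(1)\qquad\text{and}\qquad\ell(n)\le w(Cn^5)+O(\log n).
\end{equation}
A labeling of at most $k+1$ points is realizable if and only if a $1/(k+2)$-ERM makes no mistake on the corresponding sample. This gives the first inequality. For the second, let $M=Cn^5$. A complete $M$-witness lets us minimize the empirical risk on samples of size $M$: choose a best realizable labeling of the points, and search for an $h_i$ that realizes it. Extend this procedure to an ERM $A$, which need not be computable. By Lemma \ref{lem:topac}, $m_A(n)\le M$. Hence $A_M$ is a $1/n$-ERM. It calls $A$ only on samples of size $M$, so it can be computed from the witness and $n$.

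By \eqref{eq:w}, the conditions in (b) and (c) hold for $\ell$ if and only if they hold for $w$. Also, if $\ell$ is bounded, so is $w$. If $w$ is bounded, then one program is a complete $k$-witness for all $k$, and it yields a computable ERM as above.

Finally, let $d$ be the VC dimension. If $w(d)$ is finite, then taking the first labeling listed by a complete $d$-witness gives a computable $d$-witness. By Theorem \ref{thm:known}(b), the class is CPAC learnable.
\end{proof}

\section{Proof of Theorem \ref{thm:realize}}
\label{sec:realize}
\begin{proof}
(a) Let $G(n)$ be the least length of a program that has an answer on every sample and is not $n$-faulty, and put $G(0)=0$. This function is nondecreasing. The statement $G(n)\le b$ is a finite disjunction of $\Pi^0_2$ statements, so $G$ is admissible. By Lemma \ref{lem:faulty}, $G(n)\le\ell(n)$. By the same lemma, the answers of a program as above form a $1/n$-ERM, so $\ell(n)\le G(n)+O(1)$.

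\medskip
(b) Since the relation $G(n)>b$ is $\Sigma^0_2$, we can effectively find a uniformly decidable family of sets $Z_{n,b}\subseteq\N$ such that
\[
G(n)>b\iff Z_{n,b}\text{ is finite}.
\]
Indeed, write the relation as $\exists x\,\forall y\,P(n,b,x,y)$ with $P$ decidable. Try to refute the candidates $x=0,1,\dots$ one after another, and let $Z_{n,b}$ be the set of steps at which a candidate is refuted.

\emph{The class.} Partition the even numbers computably into finite \emph{blocks}, one for each triple $(n,p,s)$, where $n\ge3$, $p$ is a program, and $s\in\N$. This block has $n-1$ points, and we call $n$ its \emph{level}. The least point $u_I$ of a block $I$ is its \emph{center}. We identify hypotheses with their supports.

The class contains the \emph{ordinary} hypotheses $\{u_I,v\}$, for all blocks $I$ and all $v\in I\setminus\{u_I\}$. In addition, the procedure below \emph{fills} some blocks. If it fills $I$ at stage $t$, we add the \emph{extra} hypothesis $\{u_I,2\langle I,t\rangle+1\}$, where $\langle I,t\rangle$ is the code of the pair. The use of blocks in which one labeling may be added late follows the proof of Theorem \ref{thm:known}(d). Here there are infinitely many blocks of each size, and they are used to diagonalize against programs.

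Let $S_I$ be the sample that lists each point of $I$ once, with label 1 at the center and 0 elsewhere. Then $\opt(S_I)=0$ if and only if $I$ is filled.

The block $(n,p,s)$ is \emph{open at stage $t$} if $s\le t$ and $Z_{n,|p|}\cap[s,t]=\emptyset$. At stage $t$, we consider each pair $(n,p)$ with $n,|p|\le t$ for which no block has yet been filled. We look for an open block $I=(n,p,s)$ such that, within $t$ steps in total, $p$ outputs a program on $S_I$, and that program halts on all points of $I$ and makes a mistake on $S_I$. If there is such a block, we fill the one with the least $s$. Thus at most one block is ever filled for each pair $(n,p)$.

Each stage is a finite computation, so the class is decidable, uniformly in the index for $G$. If two points can both be labeled 1, then one of them is a center and the other belongs to exactly one hypothesis. The latter point cannot be labeled 1 without the center. Hence the VC dimension is 1.

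\emph{The lower bound.} Suppose that $|p|<G(n)$ and that $p$ computes a $1/n$-ERM. If some block $I=(n,p,s)$ is filled, then $\opt(S_I)=0$, while the output of $p$ on $S_I$ has error at least $1/(n-1)$. This is impossible, so no such block is filled.

Now take $s$ larger than all elements of the finite set $Z_{n,|p|}$. The block $I=(n,p,s)$ is open at all stages from $s$ on. It is not filled and $p$ is proper, so the output of $p$ makes a mistake on $S_I$. The procedure eventually sees this and fills a block for $(n,p)$, a contradiction. Hence $\ell(n)\ge G(n)$.

\emph{The upper bound.} We first claim that a fixed algorithm computes a $1/n$-ERM from $n$ and a procedure deciding which blocks of level at most $n$ are filled. On a sample $S$, it returns the best of the following finitely many candidates:
\begin{itemize}
\item one ordinary hypothesis that vanishes on all points of $S$;
\item the ordinary hypotheses of the blocks that meet $S$;
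\item the extra hypotheses whose odd point occurs in $S$;
\item the extra hypotheses of the filled blocks of level at most $n$ that meet $S$.
\end{itemize}
All of them can be found effectively. Consider a hypothesis $h$ that is not a candidate and does not vanish on $S$. It is the extra hypothesis of a block $I$ of level greater than $n$ that meets $S$, and on the points of $S$ it agrees with $\{u_I\}$. Since $|I|\ge n$, some $v\in I$ occupies at most a $1/n$ fraction of the positions of $S$. Take the vanishing candidate if $v=u_I$, and the candidate $\{u_I,v\}$ otherwise. On the points of $S$ it can differ from $h$ only at $v$, so its error is at most $L_S(h)+1/n$. This proves the claim.

Now let $b=G(n)$ be finite, and consider a block $(n',p,s)$ with $n'\le n$. If $|p|\ge b$, then $|p|\ge G(n')$, so $Z_{n',|p|}$ is infinite. We can run the procedure up to the first stage $t\ge s$ in this set. The block is never open again, so we learn whether it is filled.

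Among the blocks with $n'\le n$ and $|p|<b$, fewer than $n2^b$ are filled. If we know how many, we can run the procedure until all of them have appeared. Write this number with exactly $b+\lceil\log n\rceil$ bits. Together with $n$, this string determines $b$ and lets us decide which blocks of level at most $n$ are filled. By the claim and $(*)$, $\ell(n)\le b+O(\log n)$.

\medskip
(c) Use the same construction with different sets $Z_{n,b}$. Put $Z_{n,b}=\emptyset$ if $n$ is the least number $\ge3$ with $G(n)>b$, and $Z_{n,b}=\N$ otherwise. Each program now has open blocks at only one level, so it accounts for at most one filled block.

If $|p|<G(n)$, then this level $n'$ is at most $n$. The argument above shows that $p$ does not compute a $1/n'$-ERM, so it does not compute a $1/n$-ERM either. Hence $\ell(n)\ge G(n)$.

For the upper bound, let $b=G(n)$, and let $n^*$ be the largest number with $G(n^*)=b$. Every filled block of level at most $n^*$ belongs to a program of length less than $b$, so there are fewer than $2^b$ of them. Their number, written with exactly $b$ bits, determines $b$, $n^*$, and the blocks themselves. Hence $\ell(n)\le\ell(n^*)\le b+O(1)$.
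\end{proof}

\section{Proofs of Corollaries \ref{cor:rates}, \ref{cor:sigma} and \ref{cor:speedup}}
\label{sec:cor}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
For the first part, take the class of Theorem \ref{thm:realize}(c) for $G=g$. Apply Theorem \ref{thm:single}(a), and apply Theorem \ref{thm:single}(c) to the order $n\mapsto g(n+1)$.

For the second part, the function $G(n)=n+\max_{k\le n}f(k)$ is $\emptyset'$-computable and admissible. The class of Theorem \ref{thm:realize}(b) is properly CPAC learnable by Theorem \ref{thm:landscape}(b). By \eqref{eq:log}, each of its proper computable PAC learners has $m_A(n)\ge2^{G(n)-O(1)}\ge f(n)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sigma}]
Let $W_e$ be the set enumerated by the $e$th machine with oracle $\emptyset'$. By a theorem of Rogers, the indices of the recursively enumerable sets that are decidable form a $\Sigma^0_3$-complete set (see \citealp{soare87}, Chapter IV). Relativized to $\emptyset'$, this says that
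\[
J=\{e: W_e\text{ is }\emptyset'\text{-computable}\}
\]
is $\Sigma^0_4$-complete under computable many-one reductions.

Let $G_e(n)$ be the last step at which a new number $\le n$ enters $W_e$, or $0$ if none does. This function is finite and nondecreasing. The relation $G_e(n)>b$ is enumerable with oracle $\emptyset'$, so $G_e$ is admissible, uniformly in $e$. Moreover, $G_e$ has a $\emptyset'$-computable bound if and only if $e\in J$. Indeed, a bound tells us how long to wait for a number to appear, and a decision procedure tells us which numbers to wait for.

Theorem \ref{thm:realize}(b) computes from $e$ a decidable class for $G_e$. By Theorem \ref{thm:landscape}, this class is always properly learnable at each accuracy, and it is properly CPAC learnable if and only if $e\in J$. This proves $\Sigma^0_4$-hardness, and any $e\notin J$ gives the first assertion.

For membership in $\Sigma^0_4$, note that being a decision procedure for a nonempty class is $\Pi^0_2$, and having finite VC dimension is $\Sigma^0_2$. For the function $G$ in the proof of Theorem \ref{thm:realize}(a), the relation $G(n)\le b$ is $\Pi^0_2$, uniformly in the class. By Theorem \ref{thm:landscape}(b), it remains to say that some machine with oracle $\emptyset'$ is total and that its output on each $n$ is at least $G(n)$. For a given machine, the first condition is $\Pi^0_3$ and the second is $\Pi^0_2$. The whole statement is therefore $\Sigma^0_4$.
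\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:speedup}]
By increasing $f$, we may assume that it is lower semicomputable and nondecreasing, and that $f(x)>\max\{x,\BB(2x)\}$. Put $\Phi(j)=0$ for $j\le0$, and $\Phi(j+1)=f(\Phi(j))$ for $j\ge0$. Then $\Phi$ is lower semicomputable and nondecreasing, and $\Phi(j)\ge j$. The previous proof provides a finite admissible function $B$ with no $\emptyset'$-computable bound. The function
\[
G(n)=\max_{0\le e\le n}\ \min\{B(e),\Phi(n-e)\}
\]
is admissible. Take its class from Theorem \ref{thm:realize}(b).

Fix $e$. By monotonicity of $B$ and $\Phi$, we have $G(n)\le B(e)+\Phi(n-e)$ for all $n$. So Theorem \ref{thm:single}(b) applies to $M(n)=\BB(\Phi(n+1-e))$. It gives a proper computable PAC learner $A^{(e)}$ such that, for large $n$,
\begin{equation}\label{eq:fast}
m_{A^{(e)}}(n)\le\BB\big(\Phi(n+1-e)+O(\log n)\big)\le\BB\big(2\Phi(n+1-e)\big)\le\Phi(n+2-e).
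\end{equation}

Now let $A$ be any proper computable PAC learner. By \eqref{eq:log}, there is a constant $c$ such that the $\emptyset'$-computable function $r(n)=\lceil\log m_A(n)\rceil+c$ satisfies $r(n)\ge G(n)$ for $n\ge3$. Suppose that for every $e$ there were some $n\ge e+3$ with $r(n)<\Phi(n-e)$. Since $\min\{B(e),\Phi(n-e)\}\le r(n)$, such an $n$ would satisfy $B(e)\le r(n)$. Searching for it with oracle $\emptyset'$ would give a $\emptyset'$-computable bound on $B$, which is impossible.

Hence there is an $e$ such that $r(n)\ge\Phi(n-e)$ for all $n\ge e+3$. It follows that $m_A(n)\ge\Phi(n-e)$ for large $n$. Take $A'=A^{(e+3)}$. By \eqref{eq:fast}, for all large $n$,
\[
f(m_{A'}(n))\le f(\Phi(n-e-1))=\Phi(n-e)\le m_A(n).\qedhere
\]
\end{proof}

\end{document}
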